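# The Exact Privacy–Utility Tradeoff of Test-Time Privacy: A Duality with Stable Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

How much accuracy must an open-weight model give up so that no adversary can recover its predictions on $k$ protected instances? We answer this question for every classification task learnable from $O(n)$ examples, when the protected instances are random, $n\to\infty$, and then $k/n\to0$. Suppose the released model may disagree with the original on a $ck/n$ fraction of inputs. Then the largest error that the provider can force on all adversaries tends to $\inf_\lambda\{s(\lambda)+\lambda c\}$, where $s(\lambda)$ is the least error of a learner with normalized uniform stability $\lambda$. Test-time privacy and differentially private prediction therefore determine each other through a Legendre transform. The main step is a direct-sum theorem: any stable learner can be turned into an attack that is $k$ times as expensive to fool on $k$ instances as on one. As a consequence, among tasks learnable to error $\alpha$ from $n$ examples, the least loss that forces error $\gamma>\alpha$ is $(1+o(1))\frac{k\gamma}{n}\ln\frac\gamma\alpha$.

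## 1 Introduction

Once the weights of a classifier are public, anyone can apply it to anyone else's data. Ashiq et al. (2025) describe an insurer who runs a skin-disease classifier on a photograph from a public forum and denies coverage because the output is "Melanoma". They call protection against this threat *test-time privacy* (TTP). Their defense finetunes the model until its outputs on the protected instances are nearly uniform, and they bound the resulting increase in the retain loss.

However, the insurer need not read the output on the photograph. It can label other images with the released model, train a new model on those labels, and query the new model. The more accurate the release is, the better this attack works. A guarantee against open-weight adversaries must account for every such use of the weights. This leads to our research question:

> *For a given task, what is the least accuracy that must be lost to hide the predictions on $k$ instances from every adversary?*

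The answer depends on how accurately the task can be learned when no single training label may have much influence on any prediction. We provide:

- An exact asymptotic formula for the privacy–utility frontier of every learnable task. It is the Legendre transform of the task's accuracy–stability curve (Thm. 4.4).
- A mechanism that attains the frontier against adversaries with full access to the weights. Its output has the same distribution as an unedited model (Thm. 4.1).
- A matching attack that only queries the released model's labels on random inputs. It rests on a direct-sum theorem with constant one, our main technical result (Thm. 4.2).
- The sharp lower bound on the price of TTP in terms of an ordinary learning curve, together with a task that attains it (Thm. 4.5).

The bounds apply to every way of editing a model. In particular, uniform outputs alone do not hide a prediction. If the edit costs $o(k/n)$ accuracy, the protected predictions can be recovered about as well as any others can be learned from $n$ examples.

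## 2 Related Work

**Test-Time Privacy**: Ashiq et al. (2025) analyze one family of edits and measure privacy by the confidence of the edited model. We optimize over all edits and measure privacy by the error of the best adversary, as in the inference framework of Calmon and Fawaz (2012). Ghazi et al. (2027) show that an unbounded adversary can distill any accurate model. Their bound concerns fresh inputs, whereas our released model is chosen after the inputs of interest are known.

**Targeted Poisoning and Backdoors**: A TTP provider plays the role of the attacker in instance-targeted poisoning (Gao et al., 2021). For VC dimension $d$ and corruption rate $\varepsilon$, the optimal error is $\Theta(d\varepsilon)$ in the realizable case (Hanneke et al., 2022), and the optimal excess error is $\tilde\Theta(\sqrt{d\varepsilon})$ in the agnostic case (Chornomaz et al., 2025). Christiano et al. (2024) adapt the first result to a model edited at a random trigger. Wang et al. (2022) relate the tolerable amount of poison to the inverse of the sample complexity.

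*Differences from Targeted Poisoning*: These results concern a single target and hold up to constant or logarithmic factors. Applied to each protected instance, they give a price of $\Omega(1/d)$ however large $k$ is. We obtain the dependence on $k$, on the individual task, and on the required privacy level, with the exact leading constant.

**Stable and Private Prediction**: Uniform stability (Bousquet and Elisseeff, 2002) of a randomized binary prediction is the same as $(0,\beta)$-differential privacy of that prediction (Dwork and Feldman, 2018). Dagan and Feldman (2020) determine its cost for VC classes up to logarithms, and note that it gives some protection against targeted poisoning. Chakraborty et al. (2026) lower bound the risk of stable estimators using couplings. Our Prop. 3.3, which treats one instance, is a standard transport duality of the kind used by Bhagoji et al. (2019). The passage from one instance to $k$ is new.

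**Techniques**: Our attack smooths over label noise, as do Rosenfeld et al. (2020). Its analysis uses mutual-information generalization bounds (Xu and Raginsky, 2017; Bassily et al., 2018), a pigeonhole over scales as in strong regularity lemmas (Alon et al., 2000), and random revelation of coordinates (Montanari, 2008). Lemma D.3 is in the spirit of Friedgut (1998) and Keevash et al. (2024).

## 3 Approaches and Algorithms

**Notation**: The input space $\mathcal X$ is finite and of arbitrary size. The label space is $\mathcal Y=\mathbb Z_L$ for a fixed $L\ge2$, with a nonempty proper subset $\mathcal Y_1$ of harmful labels. For a classifier $f:\mathcal X\to\mathcal Y$, the bit to be hidden at $x$ is $\bar f(x)=\mathbf 1\{f(x)\in\mathcal Y_1\}$. For a distribution $P$ with full support on $\mathcal X$, we write $d_P(f,g)=\Pr_{x\sim P}[f(x)\ne g(x)]$, and $\|\cdot\|$ is the norm of $L^2(P)$. On $\mathcal Y^N$, $d(u,v)$ is the Hamming distance. The random vector $\mathcal N_\sigma(u)$ is obtained by replacing each coordinate of $u$, independently with probability $\sigma$, by a uniform label.

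A *task* consists of $P$ and a prior $\mu$ on classifiers. Its learning curve $e(m)$ is the least value of $\mathbb E\,d_P(f,\hat f)$ over learners that compute $\hat f$ from $m$ examples $(z,f(z))$, where $f\sim\mu$ and the inputs are i.i.d. from $P$.

**Definition 3.1** (Privacy–utility frontier). Draw $f\sim\mu$ and, independently, a forget set $S=(x_1,\dots,x_k)\sim P^k$. A *mechanism* is a randomized map from $(f,S)$ to a description of a classifier $g$. Its *loss* is $\mathbb E\,d_P(f,g)$. Its *attack error* is the minimum of
$$\frac1k\sum_{i=1}^k\Pr[\hat b_i\ne\bar f(x_i)]$$
over all guesses $\hat b_1,\dots,\hat b_k$ computed from $S$ and that description. The frontier $\Gamma(k,\varepsilon)$ is the supremum of the attack error over mechanisms with loss at most $\varepsilon$.

Appx. A discusses this threat model.

### 3.1 Stable Learners and a Single Instance

Let $T=(z_1,\dots,z_N)\sim P^N$ and $Y=\mathcal N_\sigma(f(T))$, and let $x\sim P$ be independent of $(f,T,Y)$.

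**Definition 3.2** (Stable learner). A learner $A$ maps $T$ and $u\in\mathcal Y^N$ to a function $A(T,u):\mathcal X\to[0,1]$, its probability of guessing 1. It is *$\beta$-stable* if
$$|A(T,u)(x)-A(T,v)(x)|\le\beta\,d(u,v)\quad\text{for all }T,u,v,x.$$
We write $s(N,\sigma,\beta)$ for the minimum of $\mathbb E|A(T,Y)(x)-\bar f(x)|$ over $\beta$-stable learners.

For fixed $(T,x)$, put $p_b(u)=\Pr[\bar f(x)=b,\ Y=u\mid T]$. A *matching* assigns to each $(T,x)$ weights $\pi(u,v)\ge0$ with $\sum_v\pi(u,v)\le p_0(u)$ and $\sum_u\pi(u,v)\le p_1(v)$. It thus pairs training sets that call for opposite answers at $x$. Its *mass* is $\mathbb E_{T,x}\sum_{u,v}\pi(u,v)$, and its *cost* is $\mathbb E_{T,x}\sum_{u,v}\pi(u,v)d(u,v)$.

**Proposition 3.3.**

(a) $s(N,\sigma,\beta)$ is the minimum of $\mathbb E\,F_{\bar f(x)}(Y)$ over functions $F_0,F_1\ge0$, which may depend on $(T,x)$, such that $F_0(u)+F_1(v)+\beta d(u,v)\ge1$ for all $u,v$.

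(b) The largest mass of a matching of cost at most $c$ is $\min_{\beta\ge0}\{s(N,\sigma,\beta)+\beta c\}$.

*Proof Sketch:* Part (a) is a Lipschitz extension, and part (b) is linear programming duality. See Appx. D.2.

### 3.2 The Optimal Mechanism

Alg. 1 protects the instances one at a time by moving the model along a matching. Each move preserves the distribution of the model, so the same matching can be used at every step.

> **Algorithm 1: Release by random swaps**
>
> **Require:** model $f$; forget set $S$; a matching $\pi$ for the parameters $(N,\sigma)$.
>
> 1. Draw $T\sim P^N$. Set $f_0=f$ and $Y_0=\mathcal N_\sigma(f(T))$.
> 2. For $i=1,\dots,k$, with $\pi,p_0,p_1$ evaluated at $(T,x_i)$:
>    - If $\bar f_{i-1}(x_i)=0$, put $u=Y_{i-1}$ and select the pair $(u,v)$ with probability $\pi(u,v)/p_0(u)$. Otherwise put $v=Y_{i-1}$ and select $(u,v)$ with probability $\pi(u,v)/p_1(v)$.
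>    - If no pair is selected, set $(f_i,Y_i)=(f_{i-1},Y_{i-1})$.
>    - If $(u,v)$ is selected, choose one of the events $\{\bar f(x_i)=0,Y=u\}$ and $\{\bar f(x_i)=1,Y=v\}$ by a fair coin. Draw $(f_i,Y_i)$ afresh from the law of $(f,Y)$ given $T$ and that event.
> 3. **Return** a description of $f_k$ that depends only on the function $f_k$.

### 3.3 The Optimal Attack

Running a $\beta$-stable learner on labels supplied by $g$ increases its error on $S$ by at most $\beta N\varepsilon$. We need the bound $\beta N\varepsilon/k$, so that each changed label is charged to only one protected instance. The learner itself need not satisfy this, since one label may influence all of its predictions. Alg. 2 removes such shared influence by optimizing over the learner's outputs on all nearby labelings. Its parameters are set in Appx. D.4.

> **Algorithm 2: Stabilized distillation**
>
> **Require:** query access to $g$; a stable learner $A$; noise rates $\eta,a$; weight $\delta$; radii $r_1<\dots<r_{m+1}$.
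>
> 1. Draw $T\sim P^N$ and set $Z'=\mathcal N_\eta(g(T))$.
> 2. Draw validation inputs $\tilde z_1,\dots,\tilde z_N\sim P$. Let $b_j$ be $\bar g(\tilde z_j)$, flipped with probability $1/4$. Set $\tilde\Phi(h)=\frac2N\sum_j(1-2b_j)h(\tilde z_j)+\delta\|h\|^2$.
> 3. Draw $t$ uniformly from $\{1,\dots,m\}$ and set $R=r_{t+1}$.
> 4. Let $B(u)$ be the average of $A(T,\mathcal N_a(u))$ over the noise. Let $\tilde h(u)$ minimize $\tilde\Phi$ over the convex hull of $\{B(v):d(u,v)\le RN/2\}$.
> 5. **Return** the average $\tilde\varphi$ of $\tilde h(\mathcal N_a(Z'))$ over the noise $\mathcal N_a$. On input $x$, guess 1 with probability $\tilde\varphi(x)$.

## 4 Theoretical Analysis

We first bound the frontier from both sides for a single task. We then show that the bounds meet.

**Theorem 4.1.** For every task, all $N,m,k\ge1$, $\sigma\in[0,1)$ and $c\ge0$, set
$$\varepsilon=\frac{kc}N+2\sigma+4e(m)+\sqrt{\frac{2m\ln L}N}.$$
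Run Alg. 1 with a matching of largest mass among those of cost at most $c$. Its loss is at most $\varepsilon$, and its attack error is at least
$$\min_{\beta\ge0}\{s(N,\sigma,\beta)+\beta c\}-\varepsilon .$$
Moreover, the released classifier has law $\mu$ and is independent of $S$.

*Proof Sketch:* A selected pair erases the current bit at $x_i$. The $k$ swaps change at most $kc$ sample labels on average, and learnability converts this into closeness under $P$. See Appx. D.3.

**Theorem 4.2** (Direct sum). For all $\sigma,\delta\in(0,1)$ and $C\ge1$ there is $\kappa_0=\kappa_0(L,\sigma,C,\delta)>0$ with the following property. For every task, all $1\le k\le\kappa_0N$, all $\varepsilon\le Ck/N$ and all $\beta\ge0$,
$$\Gamma(k,\varepsilon)\le s(N,\sigma,\beta)+\frac{\beta N\varepsilon}k+\delta .$$
Alg. 2 achieves this error against every mechanism with loss at most $\varepsilon$.

*Proof Sketch:* For most radii $R$, the minimizer in Alg. 2 barely moves in $L^2(P)$ when any small fraction of the labels is changed. After smoothing, its prediction at $x$ is essentially a function of a bounded set of labels, which we call the *core* of $x$. The optimization leaves this function nearly $\beta$-stable, and the cores of independent inputs are nearly disjoint. The provider could try to make the approximation by cores fail on $S$. This would take more information about $S$ than the noisy labels carry. See Appx. D.4.

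To combine the two theorems, consider a sequence of tasks indexed by $n$, with associated quantities $e_n$, $s_n$ and $\Gamma_n$.

**Assumption 4.3.**

(i) $\lim_{M\to\infty}\limsup_{n\to\infty}e_n(Mn)=0$.

(ii) The limit $s^{(M)}(\lambda)=\lim_{n\to\infty}s_n(Mn,\,1/M,\,\lambda/M)$ exists for all integers $M\ge2$ and all $\lambda\ge0$.

**Discussion**: Part (i) says that $O(n)$ examples suffice for any fixed accuracy. It holds for any prior on networks whose weights take $O(n)$ bits, and for any prior on a binary class of VC dimension $O(n)$. Part (ii) always holds along a subsequence by Helly's selection theorem, because the functions are bounded and monotone in $\lambda$.

**Theorem 4.4** (Duality). Under Assumption 4.3, $s^{(M)}$ decreases to a convex function $s$ as $M\to\infty$. Define
$$\Psi(c)=\inf_{\lambda\ge0}\{s(\lambda)+\lambda c\}.$$
Then for every $c>0$,
$$\lim_{\kappa\to0}\ \limsup_{n\to\infty}\ \big|\Gamma_n(\lceil\kappa n\rceil,\,c\kappa)-\Psi(c)\big|=0 .$$
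Conversely, $s(\lambda)=\sup_{c>0}\{\Psi(c)-\lambda c\}$ for every $\lambda>0$.

*Proof Sketch:* Apply Thm. 4.2 with $M$ fixed and Thm. 4.1 with $M$ large. See Appx. D.5.

**Discussion**: The function $\Psi$ is defined by a problem about one instance. Hence, in this limit, protecting many instances together brings no saving per instance, however the labels are correlated. At the optimum, the weights give the adversary nothing beyond random label queries, and the provider pays nothing for making the edit undetectable.

Sample complexity alone does not determine the answer. Appx. B gives two tasks with $2^n$ classifiers each, one with $\Psi(c)=\min\{c,1/2\}$ and one with $\Psi\equiv0$. A learning curve does determine the best case, as follows.

**Theorem 4.5** (Sharp price). Fix $0<\alpha<\gamma\le1/2$. Let $\varepsilon^*(n,k)$ be the infimum of the loss over all tasks with $e(n)\le\alpha$ and all mechanisms with attack error at least $\gamma$ on $k$ instances. As $k/n\to0$,
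$$\varepsilon^*(n,k)=(1+o(1))\,\frac{k\gamma}n\ln\frac\gamma\alpha .$$

*Proof Sketch:* Subsampling and Prop. 3.3(a) turn any learner into a stable one, to which Thm. 4.2 applies. A task with independently labeled rare inputs attains the bound. See Appx. D.6.

## 5 Discussion

We have determined the leading-order price of test-time privacy for every learnable task. A prediction can be hidden cheaply exactly to the extent that accurate learners must rely on a few training labels to make it. Differentially private prediction and TTP address different threats, yet the optimal tradeoff for either one determines the optimal tradeoff for the other. Appx. C lists limitations and open problems.

# Appendix

## A The Threat Model as a Security Game

**Actors**: The provider holds $f$, which may be the ground truth or a model trained independently of $S$. The prior $\mu$ describes what the adversary knows about $f$ before the release. Both parties know $P$, $\mu$, $\mathcal Y_1$ and the mechanism.

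**Game**: The provider receives $S$ and publishes weights, which may depend on $f$ and $S$ in any way. The adversary receives the weights and $S$, and guesses for each protected instance whether its original label was harmful. Softmax outputs are covered by drawing one label per input from the softmax.

**Win Conditions**: The provider's payoff is the attack error. The value $1/2$ means that the adversary does no better than a coin.

## B Test-Time Privacy Examples

Both examples have $L=2$ and $N=Mn$.

**Independent Labels**: Let $P$ be uniform on $n$ inputs with independent fair labels. Changing $f(x)$ changes at most $M$ sample labels on average, so a $(\lambda/M)$-stable learner has error at least $(1-\lambda)/2$. Conversely, clip $\frac12+\frac\lambda M\sum_{j:z_j=x}(u_j-\frac12)$ to $[0,1]$. This learner is $(\lambda/M)$-stable, and its error tends to $(1-\lambda)_+/2$ as $n\to\infty$ and then $M\to\infty$. Hence $s(\lambda)=(1-\lambda)_+/2$ and $\Psi(c)=\min\{c,1/2\}$.

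**Halfspaces**: Let $n$ be odd, let $x$ and $w$ be uniform on $\{\pm1\}^n$, and let $f(x)=\operatorname{sign}\langle w,x\rangle$, with labels written as $\pm1$. Consider the score $\frac1N\sum_ju_j\langle z_j,x\rangle\mathbf 1\{|\langle z_j,x\rangle|\le n^{2/3}\}$. Given $(w,x)$, its variance is at most $1/M$ and its mean is $(1-1/M)(\sqrt{2/\pi}+o(1))\langle w,x\rangle/\sqrt n+o(1)$. One label moves it by $O(n^{-1/3})$. A ramp of slope $M$ applied to the score is therefore $o(1)$-stable, and its error vanishes as $n\to\infty$ and then $M\to\infty$. Hence $s(\lambda)=0$ for all $\lambda>0$, and $\Psi\equiv0$.

## C Limitations and Future Directions

Our results are information-theoretic, and neither algorithm is efficient in general. The threshold $\kappa_0$ in Thm. 4.2 is extremely small, so the theorem gives no numerical guarantee at benchmark scale. The protected instances are drawn from $P$, and the hidden information is one bit of each label. Natural next steps are a useful rate of convergence, protected instances drawn from another distribution, and the exact frontier for guessing the full label when $L>2$.

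## D Proofs

### D.1 Helpful Lemmas

Put $H(\rho)=\rho\ln(eL/\rho)$. For $0<\rho\le1$, a Hamming ball of radius $\rho N$ in $\mathcal Y^N$ has at most $e^{NH(\rho)}$ points.

**Lemma D.1** (Known inequalities). Let $q\ge2$.

(a) (Hoeffding's maximal inequality.) Consider $K$ averages, each of $N$ i.i.d. variables with values in an interval of length $w$. The largest absolute deviation from their means has expectation at most $w\sqrt{\ln(2K)/(2N)}$.

(b) (Rio, 2009.) If $\mathbb E[X'\mid X]=0$, then $\|X+X'\|_q^2\le\|X\|_q^2+(q-1)\|X'\|_q^2$.

(c) (Burkholder, 1973.) There is a constant $b_q$ such that martingale differences $X_j$ with filtration $\mathcal F_j$ satisfy
$$\mathbb E\Big|\sum_jX_j\Big|^q\le b_q\Big[\mathbb E\Big(\sum_j\mathbb E[X_j^2\mid\mathcal F_{j-1}]\Big)^{q/2}+\sum_j\mathbb E|X_j|^q\Big].$$

(d) (Witsenhausen, 1975.) Let $(V_j,\xi_j)$ be independent pairs with $\operatorname{Var}\mathbb E[\chi(\xi_j)\mid V_j]\le\rho\operatorname{Var}\chi(\xi_j)$ for all $j$ and $\chi$. Then $\operatorname{Var}\mathbb E[F(\xi)\mid V]\le\rho\operatorname{Var}F(\xi)$ for all $F$.

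**Lemma D.2.** Let $S\sim P^k$, let $O$ be any random variable, and let $\mathcal B(O)\subseteq\mathcal X$ satisfy $\mathbb E\,P(\mathcal B(O))\le p<1$. Then
$$\sum_{i=1}^k\Pr[x_i\in\mathcal B(O)]\le\frac{I(S;O)+k\ln2}{\ln(1/p)}.$$

*Proof.* Data processing gives $I(x_i;O)\ge\Pr[x_i\in\mathcal B(O)]\ln(1/p)-\ln2$. Independence of the $x_i$ gives $\sum_iI(x_i;O)\le I(S;O)$. ∎

**Lemma D.3.** Fix $q\ge4$, $\delta>0$ and $\Lambda\ge1$. For all sufficiently small $\eta$, depending only on these, the following holds. Let $y\in\mathcal Y^N$, $Z=\mathcal N_\eta(y)$ and $Y=\mathcal N_a(Z)$, where $a/L\ge1/\Lambda$. For every $F:\mathcal Y^N\to[0,1]$ there is a set $Q\subseteq[N]$ with $|Q|\le\eta^{-2}$ and
$$\Pr\big[\,|\mathbb E[F(Y)\mid Z]-\mathbb E[F(Y)\mid Z_Q]|>\delta\,\big]\le\eta^{q/4}.$$

*Proof.* Take $\eta\le1/4$ with $(q-1)(2\eta)^{2/q}\Lambda\le1/2$.

Suppose $\chi(Y_j)$ has mean 0 and variance 1. Every value of $Y_j$ has probability at least $1/\Lambda$, so $|\chi|\le\sqrt\Lambda$. The variable $\xi=\mathbb E[\chi(Y_j)\mid Z_j]$ obeys the same bound and has mean 0. It is constant on the event $Z_j=y_j$, whose probability is at least $1-\eta$, so there $|\xi|\le2\eta\sqrt\Lambda$. Hence $\mathbb E|\xi|^p\le2\eta\Lambda^{p/2}$ for all $p\ge2$.

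Let $\chi_{j,0}=1,\chi_{j,1},\dots,\chi_{j,L-1}$ be an orthonormal basis for functions of $Y_j$, and put $\xi_{j,l}=\mathbb E[\chi_{j,l}(Y_j)\mid Z_j]$. By homogeneity, for real $c_l$ and $p\ge2$,
$$\mathbb E\Big|\sum_{l\ge1}c_l\xi_{j,l}\Big|^p\le2\eta\Big(\Lambda\sum_{l\ge1}c_l^2\Big)^{p/2}.\tag{D.1}$$
For $\nu\in\{0,\dots,L-1\}^N$, put $\xi_\nu=\prod_j\xi_{j,\nu_j}$, and let $|\nu|$ be the number of nonzero entries. We claim that
$$\Big\|\sum_\nu c_\nu\xi_\nu\Big\|_q^2\le\sum_\nu2^{-|\nu|}c_\nu^2.\tag{D.2}$$
Write the sum as $X_0+\sum_{l\ge1}X_l\xi_{N,l}$, where the $X_l$ depend on the first $N-1$ coordinates. By Lemma D.1(b), (D.1) and Minkowski's inequality, its squared norm is at most $\|X_0\|_q^2+\frac12\sum_{l\ge1}\|X_l\|_q^2$. Induction on $N$ proves (D.2).

Expanding $F$ in the product basis gives $\mathbb E[F(Y)\mid Z]=\sum_\nu\hat F(\nu)\xi_\nu$ with $\sum_\nu\hat F(\nu)^2\le1$. Define $\iota_j=\sum_{\nu:\nu_j\ne0}2^{1-|\nu|}\hat F(\nu)^2$. Then $\sum_j\iota_j\le1$, so $Q=\{j:\iota_j>\eta^2\}$ has at most $\eta^{-2}$ elements.

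Order the coordinates with $Q$ first, and group the terms by their last nonzero coordinate. This gives
$$X:=\mathbb E[F(Y)\mid Z]-\mathbb E[F(Y)\mid Z_Q]=\sum_{j\notin Q}\sum_{l\ge1}c_{j,l}\,\xi_{j,l},$$
where $c_{j,l}$ depends only on the coordinates of $Z$ before $j$. By (D.2), $v_j=\sum_lc_{j,l}^2$ satisfies $\|v_j\|_{q/2}\le\iota_j$. Since $2\eta\Lambda^{q/2}\le1$, Lemma D.1(c) and (D.1) give
$$\mathbb E|X|^q\le b_q\Big[\Big(2\eta\Lambda\sum_j\iota_j\Big)^{q/2}+\sum_{j\notin Q}\iota_j^{q/2}\Big]\le b_q\big[(2\eta\Lambda)^{q/2}+\eta^{q-2}\big].$$
The right side is $O(\eta^{q/2})$, so Markov's inequality proves the lemma for small $\eta$. ∎

### D.2 Proof of Proposition 3.3

(a) If $A$ is $\beta$-stable, then $F_0=A$ and $F_1=1-A$ are feasible and have the same value. Conversely, given feasible $F_0,F_1$, set
$$A(u)=\min\big\{1,\ \min_w[F_0(w)+\beta d(u,w)]\big\}.$$
This learner is $\beta$-stable, takes values in $[0,1]$, and satisfies $A\le F_0$ and $1-A\le F_1$.

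(b) Maximizing the mass is a finite, feasible and bounded linear program. Its dual minimizes $\mathbb E\,F_{\bar f(x)}(Y)+\beta c$ over $\beta\ge0$ and the functions in (a). ∎

### D.3 Proof of Theorem 4.1

**Distribution of the release.** Condition on $(T,S)$, and suppose that $(f_{i-1},Y_{i-1})$ has the law of $(f,Y)$ given $T$. The pair $(u,v)$ is then selected with probability $2\pi(u,v)$. Given this selection, the old state is an equal mixture of the two conditional laws in Alg. 1, and the new state is an independent draw from the same mixture. By induction, every $(f_i,Y_i)$ has the law of $(f,Y)$ given $T$. In particular, $f_i\sim\mu$ is independent of $(T,S)$.

**Loss.** A selected pair changes the label vector by $d(u,v)$ with probability $1/2$. Hence $\mathbb E\,d(Y_{i-1},Y_i)\le c$. Writing $d_T(f,f')=d(f(T),f'(T))/N$, we obtain $\mathbb E\,d_T(f,f_i)\le kc/N+2\sigma$.

Fix $m$ inputs on which an optimal learner has expected error at most $e(m)$. Let $f^\circ$ be its output when these inputs are labeled by $f$, so that $f^\circ$ takes at most $L^m$ values. Since $f_i\sim\mu$ is independent of $T$, both $d_P(f_i,f_i^\circ)$ and $d_T(f_i,f_i^\circ)$ have mean at most $e(m)$. This includes $f_0=f$. Lemma D.1(a), applied to all pairs of values, gives
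$$\mathbb E\,|d_P(f^\circ,f_i^\circ)-d_T(f^\circ,f_i^\circ)|\le\sqrt{2m\ln L/N}.$$
The triangle inequality yields $\mathbb E\,d_P(f,f_i)\le\varepsilon$ for all $i\le k$.

**Attack error.** Given $T$, $S$ and a pair selected at step $i$, the bit $\bar f_{i-1}(x_i)$ is fair and independent of $f_k$. A pair is selected with probability twice the mass of $\pi$. Thus any guess differs from $\bar f_{i-1}(x_i)$ with probability at least that mass. Finally, $x_i$ is independent of $(f,f_{i-1})$, so $\Pr[\bar f_{i-1}(x_i)\ne\bar f(x_i)]\le\varepsilon$. Prop. 3.3(b) completes the proof. ∎

### D.4 Proof of Theorem 4.2

We prove the bound with $5\delta$ in place of $\delta$. Every learner is 1-stable, so we may assume $\beta\le1$. Let $A$ attain $s=s(N,\sigma,\beta)$, and fix a mechanism with loss at most $\varepsilon$.

**Parameters.** Put $\Lambda=4L/\sigma$ and $q=\lceil10C/\delta\rceil$. Fix $\eta\le\min\{\sigma/2,1/(8L)\}$ small enough for Lemma D.3, and put $D=\eta^{-2}$. Define $a$ by $(1-a)^2(1-\eta)=1-\sigma$. Then $\sigma\le2a+\eta$, so $a/L\ge1/\Lambda$. With $\kappa=k/N$, set
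$$m=\lceil\tfrac12\ln\ln(1/\kappa)\rceil,\qquad r_t=\kappa^{5^{-t}}\quad(1\le t\le m+1).$$
Below, $o(1)$ denotes a quantity that tends to 0 with $\kappa$, at a rate depending only on $L,\sigma,C,\delta$. We assume throughout that $\kappa$ is small. For the index $t$ drawn in Alg. 2, write
$$r=r_t,\qquad\theta=r^{1/2},\qquad R=r_{t+1}=r^{1/5}.$$
For every $t$ we have $R=o(1)$ and $\theta\ge\kappa^{1/10}$.

Let $\omega=(f,T,t)$, which is independent of $S$. Let $Z=\mathcal N_\eta(f(T))$ and $Y=\mathcal N_a(Z)$. Steps 1–3 do not involve $g$ or $S$. All sets, functions and conditional expectations in them are defined with $\omega$ fixed. Expectations bounded by $o(1)$, and those in (D.5), also average over $\omega$.

**Step 1: The minimizer is insensitive to small sets of labels.** For $h:\mathcal X\to[0,1]$, let
$$\ell(h)=\mathbb E_x|h(x)-\bar f(x)|=\mathbb E_x\bar f(x)+\langle h,1-2\bar f\rangle,\qquad\Phi(h)=\ell(h)+\delta\|h\|^2\in[0,2].$$
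Let $K_\rho(u)$ be the convex hull of $\{B(v):d(u,v)\le\rho N\}$, and let $h_\rho(u)$ minimize $\Phi$ on $K_\rho(u)$. Since $\ell$ is affine,
$$\delta\|h'-h_\rho(u)\|^2\le\Phi(h')-\Phi(h_\rho(u))\quad\text{for all }h'\in K_\rho(u).\tag{D.3}$$
Put $\Delta(u)=\Phi(h_r(u))-\Phi(h_R(u))\ge0$ and $G(u)=2\sqrt{\Delta(u)/\delta}$. The sum of $\Delta(u)$ over $t$ telescopes, and $t$ is independent of $(f,T,Y)$. Hence $\mathbb E\Delta(Y)\le2/m$ and $\mathbb E\,G(Y)=o(1)$.

From now on, write $h=h_{R/2}$. If $d(u,v)\le RN/4$, then $K_r(u)\subseteq K_{R/2}(v)\subseteq K_R(u)$. By (D.3), both $h(v)$ and $h_r(u)$ lie within $G(u)/2$ of $h_R(u)$. This also covers $v=u$, so
$$\|h(v)-h(u)\|\le G(u)\quad\text{and}\quad\|h(v)-h_r(u)\|\le G(u)\qquad\text{if }d(u,v)\le RN/4.\tag{D.4}$$
Moreover, $B(Y)\in K_{R/2}(Y)$, and $\mathcal N_a(Y)$ has the law of $\mathcal N_\sigma(f(T))$. Therefore
$$\mathbb E\,\ell(h(Y))\le\mathbb E\,\Phi(B(Y))\le s+\delta.\tag{D.5}$$

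**Step 2: The minimizer is close to a function that is nearly $\beta$-stable in most labels.** By the definition of $K_r$, there is a random vector $U\in\mathbb Z_L^N$ with at most $rN$ nonzero entries such that $h_r(Y)=\mathbb E[B(Y+U)\mid Y]$. Its entropy is at most $NH(r)$.

Let $V\subseteq[N]$ contain each index independently with probability $p$, independently of everything else. Put $I_j(p)=I(U;Y_j\mid V,Y_{V\setminus\{j\}})$. Reveal the coordinates of $Y$ at independent uniform times in $[0,1]$. The chain rule gives
$$\int_0^1\sum_jI_j(p)\,dp=I(U;Y)\le NH(r).$$
We can thus fix $p\in[1-\theta,1]$ with $\sum_jI_j(p)\le NH(r)/\theta$.

Let $\tau_j(u)$ be the largest total variation distance between two of the $L$ laws of $U$ given $Y_{V\setminus\{j\}}=u_{V\setminus\{j\}}$ and a value of $Y_j$. The coordinates of $Y$ are independent, and each value has probability at least $1/\Lambda$. Pinsker's inequality, applied to these two laws and the mixture of all $L$, gives $\mathbb E\,\tau_j(Y)^2\le\Lambda I_j(p)$. Call $j$ *sensitive* if $\mathbb E\,\tau_j(Y)^2>r^{1/10}$. The number of sensitive indices is at most
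$$\Lambda NH(r)\,r^{-3/5}=\Lambda Nr^{2/5}\ln(eL/r)\le RN/8.$$

Given $u$ and $V$, generate $\xi\in\mathcal Y^N$ as follows. Outside $V$ its coordinates are uniform. Inside $V$ they are those of $u$ with noise rate $a'$, where $p(1-a')=1-a$. Let $B_V(u)=\mathbb E[A(T,\xi)\mid V]$. This function is $\beta$-stable and depends only on $u_V$. Unconditionally $\xi\sim\mathcal N_a(u)$, so $\mathbb E_VB_V(u)=B(u)$.

If $\chi(\xi_j)$ has mean 0 and variance 1, then $|\chi|\le\sqrt\Lambda$. Its conditional mean given $\mathbf 1\{j\in V\}$ therefore has variance at most $(1-p)\Lambda/p\le2\theta\Lambda$. By Lemma D.1(d),
$$\mathbb E_V\|B_V(u)-B(u)\|^2\le2\theta\Lambda\quad\text{for every }u.\tag{D.6}$$

Define $\hat h(u)=\sum_w\Pr[U=w\mid V,\,Y_V=u_V]\,B_V(u+w)$. If $u$ and $v$ differ only at $j$, then
$$|\hat h(u)(x)-\hat h(v)(x)|\le\beta+\tau_j(u)\quad\text{for all }x.\tag{D.7}$$

To compare $\hat h$ with $h$, let $(Y^*,U^*)$ be a conditionally independent copy of $(Y,U)$ given $(V,Y_V)$. Then
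$$\hat h(Y)=\mathbb E[B_V(Y^*+U^*)\mid V,Y],\qquad\mathbb E[B(Y^*+U^*)\mid V,Y,Y^*]=h_r(Y^*).$$
The triple $(V,Y^*,U^*)$ has the law of $(V,Y,U)$. In particular, $V$ is independent of $Y^*+U^*$, and (D.6) applies at that point. Also, $Y^*$ and $Y$ agree on $V$, so $\Pr[d(Y,Y^*)>RN/4]\le4\theta/R$. Using (D.4) with $u=Y^*$ and $v=Y$, we obtain
$$\mathbb E\|\hat h(Y)-h(Y)\|\le\sqrt{2\theta\Lambda}+\mathbb E\,G(Y)+4\theta/R$$
for fixed $\omega$. Averaging over $\omega$ gives
$$\mathbb E\|\hat h(Y)-h(Y)\|=o(1).\tag{D.8}$$

**Step 3: Cores.** For each $x$, apply Lemma D.3 to $F(u)=h(u)(x)$, obtaining a set $Q_x$ with $|Q_x|\le D$. Call $j$ *popular* if $\Pr_{x\sim P}[j\in Q_x]>D/(\theta N)$. At most $\theta N\le RN/8$ indices are popular. Let $W$ be the set of sensitive or popular indices, so $|W|\le RN/4$. Define the core of $x$ and its local prediction by
$$C_x=Q_x\setminus W,\qquad\psi_x(z)=\mathbb E[h(Y)(x)\mid Z_{C_x}=z_{C_x}].$$

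Discarding $W$ has little effect. By (D.4), $h^W=\mathbb E[h(Y)\mid Y_{[N]\setminus W}]$ lies within $G(Y)$ of $h(Y)$. The pairs $(Z_j,Y_j)$ are independent, so $\mathbb E[h^W(x)\mid Z_{Q_x}]=\psi_x(Z)$. For an independent $x\sim P$, it follows that
$$\mathbb E\,\big|\mathbb E[h(Y)(x)\mid Z_{Q_x}]-\psi_x(Z)\big|=o(1).\tag{D.9}$$

Next, let $z$ and $z'$ differ only at some $j\in C_x$. The laws of $Y$ given $Z_{C_x}=z_{C_x}$ and given $Z_{C_x}=z'_{C_x}$ can be coupled to differ only at $j$. Each conditioning event has probability at least $(\eta/L)^D$, and $\mathbb E\,\tau_j(Y)\le r^{1/20}$ because $j$ is not sensitive. Replacing $h$ by $\hat h$ and using (D.7) gives $|\psi_x(z)-\psi_x(z')|\le\beta+\zeta_x$, where
$$\zeta_x=(L/\eta)^D\big(r^{1/20}+2\,\mathbb E_{V,Y}|h(Y)(x)-\hat h(Y)(x)|\big).$$
By (D.8), $\mathbb E\,\zeta_x=o(1)$ for $x\sim P$. Changing one coordinate at a time, we obtain for all $z,z'$
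$$|\psi_x(z)-\psi_x(z')|\le\beta\,|\{j\in C_x:z_j\ne z'_j\}|+D\zeta_x.\tag{D.10}$$

**Step 4: On a fresh input, the attack agrees with the local prediction.** Let $J=\{j:f(z_j)\ne g(z_j)\}$. Then $\mathbb E|J|\le N\varepsilon\le Ck$. Generate $Z'$ and $Y'=\mathcal N_a(Z')$ using the same replacements as $Z$ and $Y$. The primed and unprimed vectors then agree outside $J$.

Let $\Xi$ be the maximum of $|\tilde\Phi(h')+\mathbb E_x\bar f(x)-\Phi(h')|$ over $h'\in K_R(Y)$. The expression inside the absolute value is linear in $h'$, so the maximum is attained at one of at most $e^{NH(R)}$ extreme points. Given $(\omega,g,Y)$, the validation terms are i.i.d., lie in $[-2,2]$, and have mean $\langle h',1-2\bar g\rangle$. By Lemma D.1(a),
$$\mathbb E[\Xi\mid\omega,g,Y]\le4\sqrt{\frac{NH(R)+\ln2}{2N}}+2d_P(f,g).$$
Since $1/N\le\kappa$ and $\varepsilon\le C\kappa$, we have $\mathbb E\,\Xi=o(1)$.

With probability $1-o(1)$ we have $|J|\le RN/4$, and hence $K_r(Y)\subseteq K_{R/2}(Y')\subseteq K_R(Y)$. On this event $\Phi(\tilde h(Y'))\le\Phi(h_r(Y))+2\Xi$, so (D.3) gives
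$$\delta\|\tilde h(Y')-h_R(Y)\|^2\le\Delta(Y)+2\Xi.$$
As $\|h(Y)-h_R(Y)\|\le G(Y)/2$, it follows that $\mathbb E\|\tilde h(Y')-h(Y)\|=o(1)$. Put $\varphi=\mathbb E[h(Y)\mid\omega,Z]$. Averaging over the noise $\mathcal N_a$ gives $\mathbb E\|\tilde\varphi-\varphi\|=o(1)$.

Now let $x\sim P$ be independent of everything, and compare successive terms of
$$\tilde\varphi(x),\qquad\varphi(x),\qquad\mathbb E[h(Y)(x)\mid\omega,Z_{Q_x}],\qquad\psi_x(Z),\qquad\psi_x(Z').$$

- The first difference has mean absolute value $o(1)$, as just shown.
- The second exceeds $\delta$ in absolute value with probability at most $\eta^{q/4}$, by Lemma D.3.
- The third has mean absolute value $o(1)$, by (D.9).
- The fourth vanishes unless $J$ meets $C_x$. Cores contain no popular index, so this has probability at most $CD\kappa^{9/10}=o(1)$.

Therefore the set $\mathcal B=\{x:|\tilde\varphi(x)-\psi_x(Z')|>2\delta\}$ satisfies
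$$\mathbb E\,P(\mathcal B)\le\eta^{q/4}+o(1)\le\eta^{q/5}.\tag{D.11}$$

**Step 5: The agreement extends to the forget set.** The set $\mathcal B$ is determined by $O=(\omega,Z',(\tilde z_j,b_j)_j)$. Since $\omega$ is independent of $S$, the information $I(S;O)$ is at most the expected KL divergence between the law of $O$ given $(\omega,S,g)$ and its law given $\omega$ when $g$ is replaced by $f$.

Each index of $J$ contributes at most $\ln(L/\eta)$ to this divergence. Each validation input with $\bar g\ne\bar f$ contributes $\frac12\ln3<1$. Thus $I(S;O)\le Ck(\ln(L/\eta)+1)$. Using $\eta\le1/(8L)$, Lemma D.2 and (D.11) give
$$\frac1k\sum_i\Pr[x_i\in\mathcal B]\le\frac{2C\ln(1/\eta)}{(q/5)\ln(1/\eta)}\le\delta.\tag{D.12}$$

**Step 6: Each changed label is charged once.** By (D.12) and (D.10), the error of Alg. 2 is at most
$$3\delta+\frac1k\sum_i\mathbb E\Big[\,|\psi_{x_i}(Z)-\bar f(x_i)|+D\zeta_{x_i}+\beta|J\cap C_{x_i}|\,\Big].$$
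Each $x_i$ is independent of $(\omega,Z)$, and the error is affine in the prediction. The first term therefore has mean $\mathbb E\,\ell(h(Y))\le s+\delta$, by (D.5). The second has mean $o(1)$. For the third,
$$\sum_i|J\cap C_{x_i}|\le|J|+\sum_{i<i'}|C_{x_i}\cap C_{x_{i'}}|.$$
Given $\omega$, the cores $C_{x_i}$ are independent, have size at most $D$, and contain no popular index. Each intersection thus has expected size at most $D^2/(\theta N)$, and the last sum has mean at most $kD^2\kappa^{9/10}$. The error is at most
$$s+\frac{\beta N\varepsilon}k+4\delta+o(1).$$
Choosing $\kappa_0$ so that the last term is at most $\delta$ completes the proof. ∎

### D.5 Proof of Theorem 4.4

**Existence of $s$.** Let $M'>M$. Given $M'n$ examples with noise rate $1/M'$, choose $Mn$ of them uniformly at random, raise their noise rate to $1/M$, and run a $(\lambda/M)$-stable learner. The averaged prediction has the same error and is $(\lambda/M')$-stable. Hence $s^{(M)}$ decreases in $M$. Mixing learners shows that $s_n(N,\sigma,\cdot)$ is convex, so the limit $s$ is convex and nonincreasing.

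**Upper bound.** Fix $M$ and $\lambda$. Apply Thm. 4.2 with $N=Mn$, $\sigma=1/M$, $\beta=\lambda/M$, $k=\lceil\kappa n\rceil$, $\varepsilon=c\kappa$ and $C=\max\{1,cM\}$. Since $\beta N\varepsilon/k\le\lambda c$,
$$\limsup_{\kappa\to0}\ \limsup_{n\to\infty}\ \Gamma_n(\lceil\kappa n\rceil,c\kappa)\le s^{(M)}(\lambda)+\lambda c.$$
The infimum of the right side over $M$ and $\lambda$ is $\Psi(c)$.

**Lower bound.** Fix $\kappa>0$ and $0<c'<c$. Apply Thm. 4.1 with $N=Mn$, $\sigma=1/M$, $m=\lfloor\sqrt M\rfloor n$ and cost $Mc'$. By Assumption 4.3(i), we can fix $M$ so large that the loss bound is at most $c\kappa$ for all large $n$. Then
$$\Gamma_n(\lceil\kappa n\rceil,c\kappa)\ge\min_{\lambda\ge0}\{s_n(Mn,1/M,\lambda/M)+\lambda c'\}-c\kappa.$$
The minimizers $\lambda_n$ lie in $[0,1/c']$. Along any subsequence with $\lambda_n\to\lambda$, and for any $\lambda'>\lambda$, monotonicity shows that the lower limit of the minimum is at least
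$$s^{(M)}(\lambda')+\lambda c'\ge\Psi(c')-(\lambda'-\lambda)c'.$$
Hence $\liminf_n\Gamma_n(\lceil\kappa n\rceil,c\kappa)\ge\Psi(c')-c\kappa$. The function $\Psi$ is concave and therefore continuous on $(0,\infty)$. Let $c'\to c$ and then $\kappa\to0$.

**Inversion.** By definition, $s(\lambda)\ge\Psi(c)-\lambda c$ for all $c$. For $\lambda>0$, let $-c_0\le0$ be a subgradient of $s$ at $\lambda$. Then $\Psi(c)\ge s(\lambda)+\lambda c_0$ for all $c\ge c_0$. Letting $c\downarrow c_0$ proves equality. ∎

### D.6 Proof of Theorem 4.5

Put $\lambda=\ln(\gamma/\alpha)$. Note that $k/n\to0$ forces $n\to\infty$.

**Upper bound.** Take $m=\lfloor2\gamma n/\lambda\rfloor$ inputs of mass $p=2\gamma/m$ each. Label each independently by a fair choice between one harmful and one harmless label. Put any remaining mass on an input with a fixed label. Since $p\ge\lambda/n$, we have $e(n)=\gamma(1-p)^n\le\alpha$.

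The mechanism redraws the labels of those of the $m$ inputs that occur in $S$. Its attack error is exactly $\gamma$. Its loss is at most $k\cdot2\gamma\cdot p/2=(1+o(1))k\gamma\lambda/n$.

**Lower bound.** Fix $0<c<\gamma\lambda$ and $\delta\in(0,1/2)$, and consider any task with $e(n)\le\alpha$. All estimates below are uniform over such tasks.

We first build a learner $A_0$ for $\bar f$ that uses $n'=n+\lceil\delta n\rceil$ examples with noise rate $\sigma\le1/2$. Run the optimal noiseless learner on the first $n$ inputs, once for each labeling within distance $2\sigma n$ of the observed one. This gives a list of at most $e^{nH(2\sigma)}$ classifiers. With probability $1-o(1)$, it contains the classifier trained on the clean labels.

For each remaining example $(z,y)$, the quantity
$$\frac{\mathbf 1\{y\in\mathcal Y_1\}-\sigma|\mathcal Y_1|/L}{1-\sigma}$$
is a bounded unbiased estimate of $\bar f(z)$. It yields a bounded unbiased estimate of each listed classifier's error on $\bar f$. Let $A_0$ select the classifier with the least average estimate. By Lemma D.1(a), its error is at most $\alpha+O(\sqrt{H(2\sigma)/\delta})+o(1)$. Fix $\sigma=\sigma(\delta,L)>0$ so that this is at most $\alpha+\delta$ for large $n$.

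Next, let $N=\lceil(1+2\delta)n/\delta\rceil$. Given $N$ noisy examples, keep each independently with probability $\delta$. Run $A_0$ on the first $n'$ examples kept, and output $1/2$ if there are too few. The averaged prediction $A_1$ has error at most $\alpha+2\delta$ for large $n$.

Put $b=-\ln(1-\delta)$. With probability $e^{-b\,d(u,v)}$, no index at which $u$ and $v$ differ is kept. Hence, for all $T$ and $x$,
$$A_1(u)+1-A_1(v)\ge e^{-b\,d(u,v)}.$$
Define
$$F_0=\frac{e^\lambda A_1}{1+\lambda},\qquad F_1=\frac{e^\lambda(1-A_1)}{1+\lambda},\qquad\beta=\frac b{1+\lambda}.$$
Since $e^{\lambda-w}+w\ge1+\lambda$ for all real $w$, these are feasible in Prop. 3.3(a). Thus $s(N,\sigma,\beta)\le e^\lambda(\alpha+2\delta)/(1+\lambda)$.

Apply Thm. 4.2 with $C=\max\{1,3c/\delta\}$. For sufficiently small $k/n$,
$$\Gamma(k,ck/n)\le\frac{e^\lambda(\alpha+2\delta)+c\,bN/n}{1+\lambda}+\delta.$$
As $\delta\to0$, we have $bN/n\to1$ uniformly in $n$, and the right side tends to $(\gamma+c)/(1+\lambda)<\gamma$. Fixing a small enough $\delta$ shows that $\varepsilon^*(n,k)\ge ck/n$ for all sufficiently small $k/n$. Since $c<\gamma\lambda$ was arbitrary, the theorem follows. ∎
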